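# Finite Foundations of Inference: How Many Trials, and How Large a Die

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much finite structure is needed before symmetry imposes the sum and product rules exactly on a table of conditional plausibilities over $n$ atoms. The table is required to extend to $k$ exchangeable trials and two fair dice. Given sufficiently large dice and one additional symmetry, that differences multiply, $2n+4$ trials force a one-to-one regrade of the table onto ratios of a complex-valued measure. The values need not be ordered. If they are ordered, $6n$ trials allow this regrade to be chosen arbitrarily close to a probability table. Linearly many trials are necessary, whatever the dice. Without the additional symmetry, no number of trials forces a one-to-one regrade, but two trials force a non-decreasing regrade onto real probabilities once the dice have $2^{2^{O(n)}}$ faces. Doubly exponential dice are then necessary for up to $n/7$ trials. The linear bound comes from a Nullstellensatz of linear degree, proved with the Frobenius map.

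## 1. Introduction

A finite argument for the laws of probability ought to say how large a system it consults.

Knuth and Skilling [1], following Cox [2], argue that the symmetries of a lattice of statements fix the sum and product rules up to reversible regrading. Each of their lattices is finite, but they draw on an unlimited supply of equal atoms and direct products. Some supply is indispensable. Halpern [3] gave a twelve-atom system that obeys Cox's requirements and is not a regrade of probability, and he asked whether stronger assumptions recover Cox's conclusion in finite settings.

Here the supply is counted. Direct products become $k$ trials of an $n$-atom system, and equal atoms become the $M$ faces of a die. We find two thresholds.

The main one concerns trials. With one additional axiom and large enough dice, the number of trials that forces an exact one-to-one regrade is $\Theta(n)$. The usual route to such a statement, through a polynomial identity certifying inconsistency, gives only exponential bounds. The regrade takes complex values, arbitrarily close to probabilities when the original values are ordered. We do not prove that linearly many trials make it real.

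The second threshold concerns dice. With two trials and no additional axiom, the die size that forces exact real probabilities, through a regrade that may merge values, is $2^{2^{\Theta(n)}}$.

Section 2 describes the problem and earlier work. Sections 3 and 4 give the symmetries and their axioms. Section 5 converts comparisons into signs of polynomials, and Section 6 obtains the two thresholds. The three supporting theorems are proved in the appendices.

## 2. Setting the Scene

Statements form the Boolean lattice on $n\ge2$ atoms, with bottom $\bot$, top $\top$ and disjoint combination $\sqcup$. A ***table*** assigns a value $p(x\mid t)$ to every predicate $x$ and context $t$ with $x\le t\ne\bot$. A ***regrade*** is a function $\Theta$ defined on these values.

Weights $w_1,\dots,w_n$ define a ***measure*** $w(x)=\sum_{i\in x}w_i$. If $w(t)\neq0$ for every $t\ne\bot$, the ratios $r(x\mid t)=w(x)/w(t)$ obey the sum and product rules

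$$r(x\sqcup y\mid t)=r(x\mid t)+r(y\mid t),\qquad r(x\mid t)=r(x\mid y)\,r(y\mid t).\tag{1}$$

The second rule applies to chains $x\le y\le t$ with $y\neq\bot$.

A ***probability table*** is a limit of such ratios with positive weights. It obeys Equation (1) exactly and lies in $[0,1]$. As in Rényi [4], it allows conditioning on a context of probability zero.

The ***composite*** is the Boolean lattice whose atoms list the outcomes of $k\ge2$ trials and of two $M$-faced dice. A ***valuation*** $m$ assigns a value to each of its elements. A statement about some of the factors is identified with the composite statement that leaves the other factors free.

### 2.1. Commentary

For the sum rule alone, finite representability was settled by Kraft, Pratt and Seidenberg [5] and by Scott [6]. That problem is linear. A conditional table compares ratios, so its representation involves quadratic equations.

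Several authors obtain a calculus from unlimited extensions. Koopman [7] uses equal partitions of every size, Kaplan and Fine [8] use independent trials, and Arnborg and Sjödin [9] use repeated refinement. Domotor [10] and Ibeling, Icard, Mierzewski and Mossé [11] treat the quadratic problem directly, the latter through the Positivstellensatz. The identities in such certificates can be very large. Over the complex numbers their worst-case degree is exponential [12], and over the reals the bound of Lombardi, Perrucci and Roy [13] is a tower of five exponentials. We know of no earlier polynomial bound on the number of trials needed for a one-to-one regrade of a conditional table.

Our upper bound borrows reduction to prime characteristic from tight closure [14], and the decomposition into Frobenius powers from test ideals [15]. It was suggested by the use of multiplier ideals in Ein and Lazarsfeld's Nullstellensatz [16]. The lower bound on trials adapts the binomial equations on expander graphs used in proof complexity [17]. The bounds on dice combine Koopman's bracketing with standard elimination bounds [18] and repeated squaring.

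## 3. Symmetries

We take the following requirements from [1], in comparative form. A possible statement is worth more than the absurdity. A comparison survives the combination of both sides with the same disjoint statement. It also survives their direct product with the same independent statement. Associativity needs no separate mention, because values attach to lattice elements however these are bracketed.

Chaining links the table to the valuation. Appending an independent context should not alter a plausibility, so

$$p(x\mid t)=p(x\times t'\mid t\times t'),\qquad p(x'\mid t')=p(t\times x'\mid t\times t').$$

The right-hand sides share a context, and are therefore ranked as $x\times t'$ and $t\times x'$ are.

Unlike [1], we assume that the order of the trials is immaterial. We also take the dice to be fair.

The additional symmetry concerns differences. If two independent coins each favour heads, they are more likely to agree than to disagree. If either is fair, agreement and disagreement are equally likely. Conditions of this kind are familiar from ordered rings. Section 6.2 shows that this one does not follow from the others.

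## 4. Axioms

Write $\langle x,y\rangle$ for the sign of $m(x)-m(y)$.

**Axiom 0 (fidelity).** $\langle x,\bot\rangle=1$ for $x\ne\bot$.

**Axiom 1 (combination).** $\langle x\sqcup z,\;y\sqcup z\rangle=\langle x,y\rangle$ for $z$ disjoint from $x$ and $y$.

**Axiom 2 (exchange).** Two composite atoms have equal value if their trial outcomes are permutations of each other, whatever the dice show.

For any $0\le j\le k$, split the composite into two parts. The first comprises the first $j$ trials and the first die, and the second comprises the rest. Let $x,y$ be disjoint statements about the first part, and $u,v$ disjoint statements about the second.

**Axiom 3 (independence).** $\langle x\times u,\;y\times u\rangle=\langle x,y\rangle$ for $u\ne\bot$.

**Axiom 4 (differences).** $\big\langle (x\times u)\sqcup(y\times v),\;(x\times v)\sqcup(y\times u)\big\rangle=\langle x,y\rangle\,\langle u,v\rangle$.

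The last axiom refers to the first two trials.

**Axiom 5 (chaining).** The sign of $p(x\mid t)-p(x'\mid t')$ is $\langle x\times t',\;t\times x'\rangle$.

A table *obeys* a list of axioms at $(k,M)$ if some valuation of that one finite composite satisfies them.

There is also an ***unordered reading***, in which values are arbitrary labels. Each sign is replaced by $0$ for equal labels and $1$ for different labels. Axiom 3 is dropped, and Axiom 0 is required only of statements about the first trial alone or the dice alone. The ordered axioms imply the unordered ones.

## 5. Measure

### 5.1. Statements as Polynomials

Give a composite atom with trial outcomes $i_1,\dots,i_k$ the monomial $X_{i_1}\cdots X_{i_k}$, and let $[x]$ be the sum of the monomials of the atoms of $x$. We use the same notation within a part of the composite, and within a single trial. Put $\sigma=X_1+\dots+X_n$.

By Axioms 1 and 2, replacing an atom of $x$ by an unused atom with the same monomial preserves $m(x)$. Hence $m(x)$ depends only on $[x]$. Making $x$ and $y$ overlap as far as possible and cancelling the overlap shows that $\langle x,y\rangle$ depends only on $F=[x]-[y]$. Call it $\operatorname{sgn}F$.

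Every monomial of degree $k$ belongs to at least $M^2$ atoms. Let $F,G$ be integer forms of degree $k$ whose coefficients have modulus at most $M^2/4$, and let $B$ have every coefficient $\lfloor M^2/2\rfloor$. Then $B$, $B+F$ and $B+F+G$ all represent statements. Transitivity gives

$$\operatorname{sgn}F,\ \operatorname{sgn}G\ge0\quad\Longrightarrow\quad\operatorname{sgn}(F+G)=\max(\operatorname{sgn}F,\operatorname{sgn}G).\tag{2}$$

In the unordered reading, Equation (2) holds whenever one of the two signs is zero.

Now take $j=k$ in Axiom 3, with $u$ a set of $c$ faces. It shows that $\operatorname{sgn}(cF)=\operatorname{sgn}F$ for $1\le c\le M$ and every $F$ that can be represented using one die. In the unordered reading the same follows from Axiom 4 with $v=\bot$. The factors of $M$ contributed by free dice can therefore be removed, one at a time. For integer forms $f,g$ of degrees $j,k-j$, with coefficients of modulus at most $M$, Axiom 4 becomes

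$$\operatorname{sgn}(fg)=\operatorname{sgn}(f\sigma^{k-j})\,\operatorname{sgn}(\sigma^jg).\tag{3}$$

Axiom 5 says that two table entries are compared by the sign of $D\sigma^{k-2}$, where

$$D=[x][t']-[t][x']\tag{4}$$

is their ***cross difference***.

### 5.2. Large Dice

Fix $n$ and $k$. Tables have only finitely many patterns of comparison. So there is an $M_0(n,k)$ such that, in either reading, a table obeying the axioms for one $M\ge M_0$ obeys them for infinitely many $M$. Along a diagonal subsequence, the sign of each integer form is eventually constant. The limiting signs obey Equations (2) and (3) with no bound on coefficients, and extend to rational forms by positive scaling.

Set $\sigma=1$. This identifies the forms of degree $k$ with the space $V_k$ of rational polynomials of degree at most $k$ in $n-1$ variables, and gives

$$\operatorname{sgn}(fg)=\operatorname{sgn}f\,\operatorname{sgn}g\qquad(\deg f+\deg g\le k).\tag{5}$$

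A map $V_k\to\{-1,0,1\}$ that obeys Equations (2) and (5) and gives constants their usual signs will be called a ***sign function***. The ordered axioms yield one. In both readings, the polynomials of sign zero form a proper subspace $I\subset V_k$ with

$$fg\in I\iff f\in I\ \text{ or }\ g\in I\qquad(\deg f+\deg g\le k).\tag{6}$$

Thus $I$ behaves like a prime ideal up to degree $k$. The question is how large $k$ must be before its quadratic part describes an actual point.

## 6. Probability Calculus

### 6.1. Trials

**Theorem 1.**

**(a)** *Let $k\ge2n+4$ and $M\ge M_0(n,k)$. A table obeys the unordered axioms if and only if there are a one-to-one regrade $\Theta$ and complex weights, with $w(t)\ne0$ for $t\ne\bot$, such that*

$$\boxed{\ \Theta\big(p(x\mid t)\big)=\frac{w(x)}{w(t)}\ }\tag{7}$$

**(b)** *Let $k\ge6n$ and $M\ge M_0(n,k)$, and let a table obey the ordered Axioms 0–5. Then some non-decreasing regrade of it is a probability table $\Pr$. For every $\epsilon>0$, the one-to-one regrade in Equation (7) can be chosen within $\epsilon$ of $\Pr$ at every entry.*

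**(c)** *There is a $c>0$ such that, for every large $n$, some table obeys the ordered Axioms 0–5 for all $2\le k\le cn$ and all $M$, but has no one-to-one regrade of the form (7) over any field.*

**Proof.** (a) Let $G$ consist of the forms $[t]$ with $t\ne\bot$ and the cross differences of unequal entries. None of them lies in $I$, whereas the cross differences of equal entries do. Apply the realization theorem (Appendix A) with $\nu=n-1$ and $d=2$. It needs $k\ge2(n+2)$, and supplies a complex point $w$ at which $I\cap V_2$ vanishes and no member of $G$ does. Two entries are then equal exactly when their ratios are equal. So Equation (7) defines a one-to-one $\Theta$.

Conversely, given the weights, label each composite statement $x$ by the value of $[x]$ at $w$. This obeys the unordered axioms.

(b) Write $F\ge H$ for $\operatorname{sgn}(F-H)\ge0$, and number the atoms so that $X_1\ge\dots\ge X_n$. Put

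$$r_i=\sup\{\rho\in\mathbb Q: X_{i+1}\ge\rho X_i\}\in[0,1].$$

For a context $t$ whose first atom is $i$, define

$$\Pr(x\mid t)=\frac{\sum_{j\in x}r_ir_{i+1}\cdots r_{j-1}}{\sum_{j\in t}r_ir_{i+1}\cdots r_{j-1}},\tag{8}$$

with empty products equal to $1$. The denominator is at least $1$, so the formula is continuous near $r$, also for complex arguments. It equals $w(x)/w(t)$ when each $r_i$ is replaced by $w_{i+1}/w_i$. Hence $\Pr$ is a probability table. Letting $Q\to\infty$ in the bracketing inequality (16) of Appendix C shows that it is a non-decreasing function of $p$.

Now apply the second part of the realization theorem to the $s=n-1$ ratios $X_{i+1}/X_i$. It needs $k\ge6n$, and makes every $w_{i+1}/w_i$ as close to $r_i$ as we wish.

(c) This is the expansion theorem of Appendix B. ∎

### 6.2. The Difference Axiom is Needed

Use numbers $a+b\varepsilon$ with $a,b$ rational and $\varepsilon^2=0$, ordered first by $a$ and then by $b$. Those with $a>0$ are closed under addition, multiplication and division. On them, addition and multiplication are associative, commutative, distributive and strictly increasing. Being countable, they can be given real labels in the same order.

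Give four atoms the weights

$$1,\qquad1+\varepsilon,\qquad1+\varepsilon,\qquad1+2\varepsilon.$$

The resulting table obeys Axioms 0–3 and 5 for every $k$ and $M$. In any representation (7), its ties require

$$w_2=w_3,\qquad w_1+w_4=w_2+w_3,\qquad w_1w_4=w_2w_3.$$

These give $(w_2-w_1)^2=0$, although the table distinguishes the first two atoms. So order, associativity and distributivity do not force a reversible regrade, however many direct products are allowed.

### 6.3. Dice

Without Axiom 4 we can still seek a regrade that merges values. We can also prevent merging by asking that the dice detect every distinction.

Call a valuation ***$R$-resolved*** if, whenever $p(x\mid t)<p(x'\mid t')$, $R$ copies of $t\times x'$ are worth at least as much as $R$ copies of $x\times t'$ combined with one copy of $t\times t'$. Distinct outcomes of the dice supply the copies.

**Theorem 2.** *There are positive integers $C_1,C_2$ with the following properties.*

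**(a)** *If $k\ge2$ and $M\ge2^{2^{C_2n}}$, every table obeying Axioms 0–3 and 5 has a non-decreasing regrade onto a probability table.*

**(b)** *For the same $k$ and $M$, and $R=2^{2^{C_1n}}$, a table obeys those axioms with an $R$-resolved valuation if and only if Equation (7) holds with positive real weights and strictly increasing $\Theta$.*

**(c)** *For large $n$, the conclusion of (a) fails for some table obeying those axioms whenever $2\le k\le n/7$ and $M\le2^{2^{n/8}}$.*

The proof is in Appendix C.

## 7. Conclusions

### 7.1. Summary

| Assumptions | Conclusion | Threshold |
|---|---|---|
| Unordered axioms, large dice | One-to-one regrade to complex ratios | $\Theta(n)$ trials |
| Axioms 0–5, large dice | The same, arbitrarily near probability | $\Theta(n)$ trials |
| Axioms 0–3 and 5, two trials | Non-decreasing regrade to probability | $2^{2^{\Theta(n)}}$ faces |
| Axioms 0–3 and 5 | One-to-one regrade | Never forced, even for four atoms |

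### 7.2. Commentary

Theorem 1 separates arithmetic from order. The sum and product rules follow from statements about which values are equal. Complex numbers then appear although the values were not assumed to be numbers, or pairs of numbers as in the derivation of quantum amplitudes in [19]. Order serves to locate the result near the probabilities.

Two matters remain open. First, $M_0(n,k)$ is finite, but we have not estimated it. Second, we do not know whether polynomially many trials, under Axioms 0–5 alone, force a regrade that is both real and strictly increasing. With large dice, some finite number of trials does. If no such regrade existed, the Positivstellensatz identity of [13] would equate a polynomial of positive sign to zero as soon as $k$ reached its degree.

## Appendix A: Realization Theorem

Let $V_j$ be the rational polynomials of degree at most $j$ in $\nu$ variables. Given a sign function and $\operatorname{sgn}g\ne0$, say that $h/g$ has ***limit*** $r\in\mathbb R$ if

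$$\operatorname{sgn}(h-\rho g)=\operatorname{sgn}g\cdot\operatorname{sign}(r-\rho)\quad\text{for every rational }\rho\ne r.$$

**Theorem:** *Let $I$ be a proper subspace of $V_k$ obeying Equation (6). Let $d\ge1$, and let $G\subset V_d\setminus I$ be finite.*

*(i) If $k\ge(\nu+3)d$, there is a point of $\mathbb C^\nu$ at which $I\cap V_d$ vanishes and no member of $G$ does.*

*(ii) Suppose that $I$ is the zero space of a sign function, and that $h_i/g_i$ has limit $r_i$ for $1\le i\le s$, where $h_i\in V_d$ and $g_i\in G$. If $k\ge(\nu+2s+3)d$, the point can be chosen with all the ratios $h_i/g_i$ arbitrarily close to their limits.*

**Proof:** We treat (i) as the case $s=0$. Failure would give a polynomial identity whose degree might be far beyond $k$. We reduce that identity modulo a much larger prime $q$, where taking $q$th roots divides all degrees by $q$.

### A.1. Levels

In case (ii), $V_k/I$ is a finite-dimensional ordered rational vector space. Its convex subspaces form a finite chain whose successive quotients are Archimedean, and so embed in $\mathbb R$. Thus there are subspaces

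$$V_k=W_0\supset W_1\supset\dots\supset W_L=I$$

and order-preserving rational-linear maps $\lambda_a:W_a\to\mathbb R$ with kernels $W_{a+1}$. In case (i), take $L=1$ and any rational-linear $\lambda_0:V_k\to\mathbb R$ with kernel $I$.

For $F\in V_{k-d}$ and $a<L$,

$$g_iF\in W_a\quad\Longrightarrow\quad h_iF\in W_a\ \text{ and }\ \lambda_a(h_iF)=r_i\,\lambda_a(g_iF).\tag{9}$$

This is clear if $F\in I$. Otherwise change the sign of $F$, if necessary, to make $g_iF$ positive. Then $\rho g_iF<h_iF<\rho'g_iF$ for all rationals $\rho<r_i<\rho'$. Convexity of $W_a$ and monotonicity of $\lambda_a$ give Equation (9).

### A.2. The Identity

Choose $f_0,\dots,f_\nu\in I\cap V_d$ having the same complex zeros as the whole of $I\cap V_d$. Generic members do this, because each successive choice lowers the dimension of the unwanted zeros. Put $\gamma=\prod_{g\in G}g$.

Let $Z$ be the set where every $f_j$ vanishes and $\gamma$ does not. Its image under $(h_1/g_1,\dots,h_s/g_s)$ is constructible and defined over $\mathbb Q$. The Euclidean closure of that image is therefore its Zariski closure, and is cut out by rational polynomials.

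Suppose the theorem fails. Then some integer polynomial $\Phi(Y)=\sum_\beta\Phi_\beta Y^\beta$ vanishes on the image and has $\Phi(r)\ne0$. If $Z$ is empty, take $\Phi=1$. After replacing $\Phi$ by a power, Hilbert's Nullstellensatz gives an integer $N\ge\deg\Phi$ and rational polynomials $c_j$ with

$$\gamma^N\,\Big(\prod_i g_i^N\Big)\,\Phi(h_1/g_1,\dots,h_s/g_s)=\sum_jc_jf_j.\tag{10}$$

We need no bound on $N$ or on the degrees of the $c_j$.

### A.3. Reduction Modulo a Prime

Choose a finitely generated subring $\Lambda\subset\mathbb R$ containing the coefficients of all the polynomials just named, the $r_i$, the number $1/\Phi(r)$, and the values of each $\lambda_a$ on the integer polynomials in $W_a$. Reduce the integer points of the $W_a$ modulo a prime $q$, keeping the same names. The maps $\lambda_a$ now take values in $A=\Lambda/q\Lambda$.

For all but finitely many $q$, the following hold over $\mathbb F_q$.

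1. $1\notin I$, and $FH\in I$ whenever $F\in I$ and $\deg F+\deg H\le k$.
2. If $g\in G$, $\deg F\le k-d$ and $gF\in I$, then $F\in I$.
3. Equations (9) and (10) remain true.
4. The kernel of $\lambda_a$ is $W_{a+1}$.

The first three involve finitely many intersections and preimages of rational subspaces, and these operations commute with reduction for almost all primes. For the first, it suffices to check multiplication by each variable.

The fourth requires that rationally independent elements $\xi_1,\dots,\xi_b\in\Lambda$ stay independent over $\mathbb F_q$. The algebra $\Lambda\otimes\overline{\mathbb Q}$ is reduced and finitely generated, so no nonzero element vanishes at all its $\overline{\mathbb Q}$-points. Hence there are homomorphisms $\phi_1,\dots,\phi_b:\Lambda\to\overline{\mathbb Q}$ with $\det(\phi_i(\xi_j))\ne0$. For almost all $q$, they reduce modulo a prime above $q$ and the determinant stays nonzero. This proves the independence.

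Fix such a prime $q$, larger than $N$, $N|G|$ and every $\deg c_j$.

### A.4. Digits

Every polynomial over $\mathbb F_q$ has a unique expansion

$$F=\sum_{\mu\in\{0,\dots,q-1\}^\nu}(F_\mu)^q\,X^\mu.$$

Call the $F_\mu$ its ***digits***. They depend linearly on $F$, and satisfy

$$\deg F_\mu\le\frac{\deg F-|\mu|}{q},\qquad(H^qF)_\mu=HF_\mu.\tag{11}$$

For $\deg F\le kq$, call $F$ ***null*** if all its digits lie in $I$. Thus $f_j^q$ is null and $1$ is not. Sums of null polynomials are null. We need two further rules.

*Multiplication.* If $F$ is null and $\deg F+\deg H\le kq$, then $FH$ is null. Indeed,

$$(FH)_\mu=\sum_{\mu'}F_{\mu'}\,(HX^{\mu'})_\mu.$$

By Equation (11) the two degrees in each term sum to at most $k$, so property 1 applies.

*Cancellation.* If $g\in G$, $0\le j\le q$, $\deg F\le(k-d)q$ and $g^jF$ is null, then $F$ is null. Indeed, $g^qF$ is null by multiplication. Its digits are $gF_\mu$, and property 2 applies.

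### A.5. End of Proof

For integer vectors $e\in[0,q]^{\nu+1}$ and $\alpha\in[0,2q)^s$, put

$$U_{e,\alpha}=\gamma^N\prod_jf_j^{e_j}\prod_ih_i^{\alpha_i}g_i^{2q-\alpha_i}.$$

Its degree is at most $(\nu+2s+2)dq\le(k-d)q$. By repeated cancellation, $U_{0,0}$ is not null.

Choose $e$ with the largest coordinate sum for which some $U_{e,\alpha}$ is not null. Every $e_j$ is less than $q$, since multiples of $f_j^q$ are null.

Let $a$ be the largest index such that $W_a$ contains all digits of all the $U_{e,\alpha}$. Then $a<L$. By property 4, there is a position $\mu$ for which

$$\ell(\alpha)=\lambda_a\big((U_{e,\alpha})_\mu\big)\in A$$

is not identically zero. We show that it must vanish.

First suppose $\alpha_i<q$. Raising $\alpha_i$ by $q$ replaces a factor $g_i^q$ by $h_i^q$. By Equations (11) and (9), this multiplies $\ell(\alpha)$ by $r_i$. So $Y^\alpha\mapsto\ell(\alpha)$ defines, consistently on $[0,2q)^s$, an $A$-linear functional on

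$$\mathcal B=A[Y_1,\dots,Y_s]\big/(Y_1^q-r_1,\dots,Y_s^q-r_s).$$

Next let $\alpha\in[0,q)^s$. Equation (10) gives

$$\sum_\beta\Phi_\beta\,U_{e,\alpha+\beta}=\sum_jc_jH_j,\qquad H_j=f_j\prod_lf_l^{e_l}\prod_ih_i^{\alpha_i}g_i^{2q-\alpha_i-N}.\tag{12}$$

Multiplying $H_j$ by $\gamma^N\prod_ig_i^N$ gives $U_{e',\alpha}$, where $e'$ is $e$ with $e_j$ raised by one. That polynomial is null by the choice of $e$. Hence $H_j$ is null by cancellation, and $c_jH_j$ is null by multiplication.

So the left side of Equation (12) is null, and our functional vanishes on $\Phi Y^\alpha$. These monomials $Y^\alpha$ form a basis of $\mathcal B$, so the functional vanishes on $\Phi\mathcal B$. But in $\mathcal B$,

$$\Phi^q=\Phi(Y_1^q,\dots,Y_s^q)=\Phi(r),$$

which is a unit. Therefore $\Phi\mathcal B=\mathcal B$ and $\ell=0$, a contradiction. ∎

## Appendix B: Expansion Theorem

**Theorem:** *For some $c>0$ and every large $n$, there is a sign function of degree $k=\lfloor cn\rfloor$, positive on the $n$ atoms, whose table has no one-to-one representation (7) over any field.*

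Such a function proves Theorem 1(c). For any $M$ and any number of trials up to $k$, rank composite statements by their polynomials. This obeys Axioms 0–4. Rank table entries by their cross differences, as Axiom 5 requires. For $k\ge3$ this ranking is transitive, by the identity (brackets omitted)

$$(xt''-tx'')\,t'=(xt'-tx')\,t''+(x't''-t'x'')\,t.$$

**Proof:** There is an $\eta>0$ such that, for every large $b$, some simple 4-regular graph on $b$ vertices has at least $\eta|S|$ edges leaving each set $S$ of at most $b/2$ vertices [20]. Take $b=\lfloor n/2\rfloor$. Use the $2b$ edges as atoms, with one spare atom if $n$ is odd. Orient the edges along an Euler circuit, so that two enter and two leave each vertex. Choose $c$ so small that $2k<\eta b/3$.

### B.1. A Locally Additive Function

For an integer function $z$ on vertices, let $\nabla z\in\mathbb Z^n$ assign to each edge the value at its head minus the value at its tail. It assigns zero to a spare atom. These gradients form a subgroup $W$. The quotient $\mathbb Z^n/W$ is torsion-free: if an integer divides $\nabla z$, connectedness makes $z$ constant modulo that integer.

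If $\|\nabla z\|_1\le2k$, then $z$ takes one value on more than $2b/3$ vertices. Otherwise some union of its level sets would contain between $b/3$ and $2b/3$ vertices. At least $\eta b/3>2k$ edges would leave that union, each with nonzero gradient.

Subtract this majority value from $z$. For a fixed vertex $v_0$, define $\phi(\nabla z)=z(v_0)$. Then

$$\phi(\omega+\omega')=\phi(\omega)+\phi(\omega')\tag{13}$$

whenever the three gradients have norm at most $2k$, because their three majority sets share a vertex.

### B.2. Signs

Give $\mathbb Z^n/W$ a total order compatible with addition. For each degree $j\le k$, divide the exponent vectors of that degree into classes modulo $W$, and choose a reference exponent $\alpha_A$ in each class $A$. For a form $F=\sum F_\alpha X^\alpha$ of degree $j$, put

$$S_A(F)=\sum_{\alpha\in A}F_\alpha\,2^{\phi(\alpha-\alpha_A)}.$$

Define $\operatorname{sgn}F$ as the sign of the first nonzero $S_A(F)$, or as zero if there is none. Equation (2) holds, and nonzero forms with non-negative coefficients are positive.

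Two exponent vectors of degree at most $k$ differ by norm at most $2k$. So, when $\deg F+\deg H\le k$, Equation (13) gives

$$S_C(FH)=\sum_{A+B=C}2^{\phi(\alpha_A+\alpha_B-\alpha_C)}\,S_A(F)\,S_B(H).$$

If either factor has sign zero, all these sums vanish. Otherwise the first nonzero sum has exactly one nonzero term, coming from the first nonzero sums of $F$ and $H$. Signs therefore multiply. Since $\sigma$ is positive, setting $\sigma=1$ gives a sign function.

### B.3. No Representation

Let edges $e,f$ enter a vertex $v$, and let $g,h$ leave it. The entries $p(e\mid e\sqcup g)$ and $p(h\mid h\sqcup f)$ have cross difference $X_eX_f-X_gX_h$. Its two exponents differ by the gradient of the indicator of $v$. On that gradient, $\phi$ is $1$ if $v=v_0$ and $0$ otherwise. So the two entries are equal at every vertex except $v_0$.

In a one-to-one representation all weights are nonzero, and

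$$\frac{w_ew_f}{w_gw_h}=1\tag{14}$$

holds at exactly the vertices other than $v_0$. But each edge enters one vertex and leaves one, so the product of these ratios over all vertices is $1$. Equation (14) then holds at $v_0$ too, a contradiction. ∎

## Appendix C: Dice Theorem

We prove Theorem 2, using one standard fact.

Suppose a set of reals $\delta$ is defined by a formula $\exists w\in\mathbb R^n\,\Psi(w,\delta)$. Here $\Psi$ combines sign conditions on any number of integer polynomials of degree at most $3$, with $\tau$-bit coefficients. Quantifier elimination [18, Theorem 14.16] describes that set by integer polynomials of degree $2^{O(n)}$ and bit size $\tau2^{O(n)}$. By Cauchy's root bound, every nonzero finite endpoint of the set has modulus at least

$$2^{-\tau2^{O(n)}}.\tag{15}$$

### C.1. Bracketing

Restricting the valuation to the first two trials and the dice, we may take $k=2$. By Axiom 3, an inequality between integer linear forms may be multiplied by a linear form with non-negative integer coefficients, provided all coefficients have modulus at most $M$.

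Let $Q\ge n$ be an integer with $M\ge100Rn^2(Q+1)^{2n}$. This keeps every form below within that range and within the range of Equation (2). The sign function of Section 5.2 needs no such restriction.

Number the atoms so that $X_1\ge\dots\ge X_n$. Choose integers $0\le a_i\le Q$ with

$$a_iX_i\le QX_{i+1}\le(a_i+1)X_i.$$

For $x\le t$, with $i$ the first atom of $t$, put

$$P_x^-=\sum_{j\in x}\ \prod_{i\le l<j}\frac{a_l}{Q},\qquad P_x^+=\sum_{j\in x}\ \prod_{i\le l<j}\frac{a_l+1}{Q}.$$

Chaining and adding the inequalities gives

$$Q^nP_x^-X_i\le Q^n[x]\le Q^nP_x^+X_i.$$

Also $P_t^+\ge1$, $P_x^+\le3n$ and $P_x^+-P_x^-\le3n^2/Q$.

Suppose $p(x\mid t)\le p(x'\mid t')$, so that $[x][t']\le[t][x']$. Let $i'$ be the first atom of $t'$. Bracketing both factors on each side and comparing multiples of the positive form $X_iX_{i'}$ gives

$$P_x^-P_{t'}^-\le P_t^+P_{x'}^+.$$

For the positive weights $w_j=\prod_{l<j}\big((a_l+1)/Q\big)$, it follows that

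$$\frac{w(x)}{w(t)}-\frac{w(x')}{w(t')}\le\frac{18n^3}{Q}.\tag{16}$$

If the valuation is $R$-resolved and the comparison is strict, start instead from $R[x][t']+[t][t']\le R[t][x']$. The same bracketing gives

$$\frac{w(x)}{w(t)}-\frac{w(x')}{w(t')}+\frac1R\le\frac{36n^3}{Q}.\tag{17}$$

### C.2. Doubly Exponential Dice Suffice

Consider the numbers $\delta\ge0$ for which some positive weights make all the left sides of Equation (16) at most $\delta$. In the resolved case, include the left sides of Equation (17). Clearing denominators gives a formula of the kind above, with $\tau=O(\log R)$.

The infimum of these $\delta$ is at most $36n^3/Q$. A choice $Q=2^{2^{O(n)}}$ makes this smaller than the bound (15), and is permitted once $C_2$ is large enough in terms of $C_1$. The infimum is then zero.

Take weights for a sequence $\delta\to0$, and pass to a subsequence on which all the ratios converge. The limit is a probability table with

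$$p(x\mid t)\le p(x'\mid t')\quad\Longrightarrow\quad\Pr(x\mid t)\le\Pr(x'\mid t').$$

This proves (a). In the resolved case, strict comparisons keep a margin $1/R$. The regrade is then strictly increasing, and the probabilities of the atoms given $\top$ are positive weights.

For the converse in (b), suppose that positive weights and a strictly increasing regrade exist. Consider the margins by which positive weights can reproduce all strict comparisons while reproducing all ties. Their supremum is positive and finite, so by (15) it exceeds $2^{-2^{C_1n}}$ for a suitable $C_1$. The product measure of weights achieving that margin obeys the axioms and is $R$-resolved.

### C.3. Smaller Dice Fail

Put $K=\lfloor(n-5)/3\rfloor$ and $N=2^K$. Give the atoms weights that are polynomials in a variable $T$:

- two atoms $y_i,y_i'$ of weight $1+T^{2^i}$, for each $0\le i\le K$;
- one atom $z_i$ of weight $(1+T^{2^i})^2$, for each $0\le i<K$;
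- at least three remaining atoms, called units, of weight $1$.

For a composite statement $x$, substitute these weights into $[x]$. Let $\tilde m(x)$ be the value of the result at $T=\tfrac12$. Let $m(x)$ be its value there after deleting all terms of degree $N$ or more. Then $m$ is positive, additive and exchangeable, so it obeys Axioms 0–2.

The coefficients sum to at most $B=M^2(4n)^k$, so $0\le\tilde m-m\le B2^{-N}$. Each retained exponent is below $2^K$ and has at most $k$ ones in binary. It is therefore at most $N-2^{K-k}$, and every value of $m$ is an integer multiple of

$$\kappa=2^{-N+2^{K-k}}.$$

For large $n$, the hypotheses of (c) give $4B^2\le2^{2^{K-k}}$. Each difference $\Delta=\tilde m(x)-\tilde m(y)$ then falls into one of two cases:

- $m(x)=m(y)$, and $|\Delta|\le\kappa/(4B)$;
- $m(x)-m(y)$ has the sign of $\Delta$, and $|\Delta|\ge3\kappa/4$.

Taking a direct product with $u\ne\bot$ multiplies $\Delta$ by a number in $[1/B,1]$. That cannot move it from one case to the other, so Axiom 3 holds.

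Now compare table entries as Axiom 5 prescribes. The relevant $\Delta$ is the difference of their ordinary ratios at $T=\tfrac12$, multiplied by $\tilde m(t\times t')\in[1,B]$. Tied entries thus have ratios within $\kappa/(4B)$. Other entries have ratios at least $3\kappa/(4B)$ apart, in the prescribed order. The comparisons are therefore transitive and define a table.

Suppose a non-decreasing regrade made this a probability table. Given $\top$, the table ranks all units equally and ranks every atom between one unit and three. So all atoms have positive probability. Measure those probabilities in units, and denote them by the names of the atoms. The table has ties that require

$$y_i=y_i',\qquad y_0+y_0'=3,\qquad z_i=y_iy_i',\qquad z_i+2=y_i+y_i'+y_{i+1},\qquad y_K=1.$$

The third compares $p(u\mid u\sqcup y_i)$ with $p(y_i'\mid y_i'\sqcup z_i)$ for a unit $u$. The others compare statements given $\top$. The first four are ties because they are exact at $T=\tfrac12$, and the last because multiples of $T^N$ were deleted.

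The first four give $y_0-1=\tfrac12$ and $y_{i+1}-1=(y_i-1)^2$. Hence $y_K=1+2^{-N}$, contradicting the last. ∎
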